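# A RISK BOUND FOR RANDOMIZED DESIGNS IN SOBOLEV CLASS REGRESSION

Claude

*Autonomous unpublished manuscript*

In Sobolev class regression of smoothness $m$, Pinsker's constant with the error variance is known to bound the risk when the error laws may vary within a shrinking Hellinger distance $\tau_n$ of a central law. That bound concerns nonrandom designs. We ask whether randomization lowers it, and how much randomization is needed. The errors are independent and centered, have bounded fourth moments, and belong to the experimental units. The central law is nonnormal with finite Fisher information, and $n^{2m/(2m+1)}\tau_n^2\to\infty$. The design points are taken from a plan drawn at random from a list of $K_n$ plans. Let $\kappa$ be the limit of $n^{2m/(2m+1)}\tau_n^2/K_n$. The variance remains in the minimax constant if and only if $\kappa=\infty$. It is replaced by the inverse Fisher information if and only if $\kappa=0$. When the Hellinger distances are bounded by $\tau_n$ in quadratic mean, and tend to zero uniformly, we find the constant for every $\kappa$ and attain it with an explicit design. For the original uniform bound, we determine the risk to first order as $\kappa\to0$.

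*AMS 2020 subject classifications.* Primary 62G08, 62K05; secondary 62C20.

*Key words and phrases.* Pinsker's constant, restricted randomization, Hellinger neighborhoods, Fisher information, Gauss sums.

## 1. Introduction and main results.

Randomization is usually recommended as a protection against bias. If the errors are known to be independent and centered, it may seem that nothing can be gained from it. We show that in nonparametric regression it nevertheless changes the exact minimax constant, and we find how much of it is required.

Consider $n$ experimental units carrying independent errors $\xi_i$ with laws $Q_i$. When unit $i$ is run at the point $x_i\in[0,1]$, we observe

$$y_i=f(x_i)+\xi_i,\qquad i=1,\dots,n. \tag{1.1}$$

The function $f$ lies in $W_2^m(P)=\{f\in L_2(0,1):\|D^mf\|^2\le P\}$, where $m\ge1$ is an integer and $\|\cdot\|$ is the $L_2$ norm. Put $r=1/(2m+1)$ and

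$$\Delta(v)=\gamma(m)P^rv^{1-r},\qquad \gamma(m)=(2m+1)^r\Big(\frac m{\pi(m+1)}\Big)^{1-r}. \tag{1.2}$$

For equidistant points and $N(0,\sigma^2)$ errors, the minimax value of $n^{1-r}E\|\hat f-f\|^2$ tends to $\Delta(\sigma^2)$ [Pinsker (1980), Nussbaum (1985)]. For a known nonnormal law, the variance gives way to the inverse Fisher information [Golubev (1984), Efromovich (1996)].

Golubev and Nussbaum (1990) recovered the variance by allowing the $Q_i$ to differ slightly. We adopt their assumptions. The central law $Q_0$ has mean zero, variance $\sigma^2$ and fourth moment less than $c$. It has an absolutely continuous density $q$ with finite Fisher information $I$; this is equivalent to their condition on shifts of $Q_0$. We take $Q_0$ to be nonnormal, so that

$$J=I-\sigma^{-2}>0.$$

Let $H^2(Q,Q_0)=\int(\sqrt{dQ}-\sqrt{dQ_0})^2$, and let $0<\tau_n\le1$ satisfy

$$\tau_n\to0,\qquad n^{1-r}\tau_n^2\to\infty. \tag{1.3}$$

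Denote by $\mathbb Q_n^*$ the set of products $\Pi=\bigotimes Q_i$ whose factors have mean zero, fourth moment less than $c$, and

$$\max_iH(Q_i,Q_0)\le\tau_n. \tag{1.4}$$

Their theorem gives the lower bound $\Delta(\sigma^2)$ over $W_2^m(P)\times\mathbb Q_n^*$ for equidistant points. For any other design density it gives a larger bound.

The least favorable laws in that theorem are adjusted to the values $f(x_i)$. This presupposes that the point assigned to each unit is fixed in advance. Suppose instead that the laws belong to the units, not to the points, and that the assignment is made by lot.

Call a vector $(x_1,\dots,x_n)\in[0,1]^n$ a *plan*. A *design with $K$ plans* is a probability distribution on at most $K$ plans. One plan is drawn, independently of the errors, and is known to the statistician. Define

$$\Delta_n=\inf_{\text{designs with }K_n\text{ plans}}\ \inf_{\hat f}\ \sup_{f\in W_2^m(P),\ \Pi\in\mathbb Q_n^*}n^{1-r}E\|\hat f-f\|^2. \tag{1.5}$$

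The expectation includes the draw. Thus $(f,\Pi)$ may depend on the list of plans but not on the outcome of the draw. As in the work just cited, the estimator may depend on $m$, $P$ and $Q_0$. Throughout we assume the conditions above and the existence of

$$\kappa=\lim_n n^{1-r}\tau_n^2/K_n\in[0,\infty]. \tag{1.6}$$

**THEOREM 1.** *If $\kappa=\infty$, then $\Delta_n\to\Delta(\sigma^2)$. If $\kappa=0$, then $\Delta_n\to\Delta(I^{-1})$. If $0<\kappa<\infty$, then*

$$\Delta(I^{-1})<\liminf_n\Delta_n\le\limsup_n\Delta_n<\Delta(\sigma^2).$$

The quantity which (1.3) sends to infinity therefore has an operational meaning. It is the order of the number of plans at which randomization begins to pay.

The whole transition can be computed if the size of the neighborhood is measured in quadratic mean. Let $\bar{\mathbb Q}_n\supset\mathbb Q_n^*$ be defined with (1.4) replaced by

$$n^{-1}\sum_iH^2(Q_i,Q_0)\le\tau_n^2,\qquad \max_iH(Q_i,Q_0)\le\tau_n^{1/2}, \tag{1.7}$$

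and let $\bar\Delta_n$ be the corresponding analog of (1.5). Put $\Gamma(\infty)=\Delta(\sigma^2)$ and, for finite $\kappa$,

$$\Gamma(\kappa)=\min_{0\le\theta\le1}\Big\{\Delta\big(I^{-1}+(\sigma^2-I^{-1})(1-\theta)^{2+1/m}\big)+4\kappa JI^{-2}\theta^2\Big\}. \tag{1.8}$$

**THEOREM 2.** *For every $\kappa\in[0,\infty]$ we have $\bar\Delta_n\to\Gamma(\kappa)$.*

For $\kappa<\infty$ this value can be attained without knowing $Q_0$ (Theorem 3). Under the uniform restriction (1.4), the upper bound improves to $\Gamma(2\kappa/\pi)$, which is sharp to first order as $\kappa\to0$ (Theorem 4). We do not determine the limit of $\Delta_n$ itself for $0<\kappa<\infty$.

**REMARK 1.** Passing from $\Delta(\sigma^2)$ to $\Delta(I^{-1})$ is worth a factor $\sigma^2I$ in sample size. For Laplace errors this factor is 2. Up to $o(n)$ units, our plans all use the same equidistant points and differ only in which unit receives which point.

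**REMARK 2.** Complete randomization of the equidistant points attains $\Delta(I^{-1})$; see Section 5.4. It uses about $n\log_2n$ random bits. By Theorem 1, $(1-r)\log_2n$ bits always suffice. By contrast, a uniform draw from a doubly transitive group requires at least $n(n-1)$ permutations.

Minimax justifications of randomization were given by Wu (1981) and Li (1983). More recent ones are in Kallus (2020), Kandiros, Harshaw and Sävje (2026) and Sudijono, Dobriban and Tchetgen Tchetgen (2026). Krieger, Azriel, Sklar and Kapelner (2020) consider how the choice of a set of assignments affects the power of a randomization test. In that literature randomization guards against unit effects or other departures from the model for the mean. Here the model for the mean is correct, and randomization acts only on the efficiency of nonlinear estimators.

For identically distributed errors, the possibility of adapting to the error law is classical [Bickel (1982)]. The use of a short random key against an opponent of limited power comes from communication theory [Ahlswede (1978), Hughes and Narayan (1987)]. Our explicit design is a spread spectrum code, built from multiplicative characters in the manner of Paley (1933).

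Section 2 explains the constant (1.8). Section 3 describes the design and the estimator. Section 4 contains the lower bounds and the refinement for $\mathbb Q_n^*$. The remaining proofs are in Section 5.

We write $\delta_n^2=n^{r-1}$, $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $\|v\|_n^2=n^{-1}\sum v_i^2$. The symbols $E_0$ and $\operatorname{Var}_0$ refer to $Q_0$. Integrals of filters and spectra are over $(0,\infty)$.

## 2. Some background on the constant.

We begin with an informal description, which is not used in the proofs. Let $\ell=-q'/q$. The function $(\ell(\xi)-\xi/\sigma^2)/J$ is uncorrelated with $\xi$, has variance $1/J$, and responds to a small shift with slope one. Each observation therefore supplies two readings of $f(x_i)$. The first has variance $\sigma^2$ and is unbiased. The second has variance $1/J$ and a bias of size up to $2\tau_nJ^{-1/2}$, chosen by nature.

Against $K$ plans, nature can prepare an independent smooth disturbance for each plan and use their sum. Each disturbance then has power $4\tau_n^2/(JK)$. Suppose that, at frequency $xn^r/2$, the Fourier coefficients of $f$ have variance $s(x)/n$ and those of the disturbance have variance $t(x)/(nJ)$. The information per observation at that frequency is then

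$$\sigma^{-2}+\frac J{1+t}=I-\frac{Jt}{1+t}.$$

Accordingly, call a pair of continuous nonnegative functions $s,t$ on $(0,\infty)$ *admissible* if

$$\int(\pi x)^{2m}s\le P,\qquad\int t\le4\kappa. \tag{2.1}$$

For $a_1^2\le a_2$ put

$$\mathscr L(s,t;a_1,a_2)=\int\frac{s}{1+s\,\{I-Ja_1^2t/(1+a_2t)\}}. \tag{2.2}$$

Let $b=b_\lambda=(1-\lambda(\pi x)^m)_+$ be Pinsker's filter. Direct calculation gives

$$\min_{\lambda>0}\Big\{\lambda^2P+v\int b^2\Big\}=\Delta(v). \tag{2.3}$$

At the minimizing $\lambda$, the function $s_v=vb/(1-b)$ satisfies

$$\int(\pi x)^{2m}s_v=P,\qquad \int \frac{s_v}{1+s_v/v}=\Delta(v).$$

Write $\Omega=\sigma^2-I^{-1}=\sigma^2J/I$ and define

$$F(\lambda,\theta)=\lambda^2P+\int\{b^2/I+\Omega(b-\theta)_+^2\}+4\kappa JI^{-2}\theta^2. \tag{2.4}$$

Since $\int(b-\theta)_+^2=(1-\theta)^{2+1/m}\int b^2$, relation (2.3) shows that $\Gamma(\kappa)=\min F$.

**LEMMA 1.** *The function $\Gamma$ is strictly increasing on $[0,\infty]$, and $\Gamma(0)=\Delta(I^{-1})$. For $0<\kappa<\infty$ there is an admissible pair with $\mathscr L(s,t;1,1)=\Gamma(\kappa)$.*

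**PROOF.** The value at zero is immediate. Let $0<\kappa<\infty$. The function $F$ tends to infinity as $\lambda\to0$ or $\lambda\to\infty$. Its derivative in $\theta$ is negative at $0$ and positive at $1$. Hence the minimum is attained at an interior point $(\lambda,\theta)$. This implies that $\Gamma(\kappa)<\Delta(\sigma^2)$, and that $\Gamma(\kappa')<\Gamma(\kappa)$ for $\kappa'<\kappa$.

At this point set

$$V=b/I+\Omega(b-\theta)_+,\qquad s=V/(1-b),\qquad t=\sigma^2I(b-\theta)_+/\theta.$$

The equations $\partial_\lambda F=\partial_\theta F=0$ read

$$\lambda P=\int(\pi x)^mV,\qquad \Omega\int(b-\theta)_+=4\kappa JI^{-2}\theta. \tag{2.5}$$

They give equality in both parts of (2.1).

Where $0<b\le\theta$, we have $t=0$ and $b/V=I$. Where $b>\theta$, we have $V=\sigma^2b-\Omega\theta$ and $1+t=IV/\theta$. In both cases $\sigma^{-2}+J/(1+t)=b/V$, so the integrand of $\mathscr L(s,t;1,1)$ equals $V$. Finally, substituting (2.5) into (2.4) gives

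$$F=\int(1-b)V+\int bV=\int V. \qquad\square$$

## 3. Attainability.

**3.1.** Let $\kappa<\infty$ and fix an integer $L\ge2$. Let $p$ be the largest prime congruent to $1$ modulo $L$ which does not exceed $\min(K_n,n^{1-r}\tau_n)$. By the prime number theorem for arithmetic progressions,

$$p\to\infty,\qquad p=o(n^{1-r}),\qquad n^{1-r}\tau_n^2/p\to\kappa. \tag{3.1}$$

After discarding fewer than $pL=o(n)$ units, we may assume that $pL$ divides $n$. This changes $n$ and the first bound in (1.7) only by factors $1+o(1)$.

Let $\operatorname{ind}$ be a discrete logarithm modulo $p$, with $\operatorname{ind}0=0$. Draw $k$ uniformly from $\mathbb Z_p$ and use the plan

$$x_i^k=\frac in+\frac{\operatorname{ind}(i-k)}L\pmod 1. \tag{3.2}$$

Because $p$ divides $n/L$, this translates each residue class of $i$ modulo $p$ into itself. Each plan is therefore a permutation of the grid $\{\nu/n:1\le\nu\le n\}$. Once the plan is drawn, we index the observations by $\nu$.

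**3.2.** Divide the grid into $\lfloor n^r\rfloor$ blocks of consecutive points, of nearly equal size. For each $\nu$, fit a polynomial of degree $m-1$ by least squares to those observations in the block of $\nu$ whose index has the opposite parity. Let $\tilde f_\nu$ be its value at $\nu/n$. For $\psi\in C_c^\infty(\mathbb R)$, put

$$z_\nu=\tilde f_\nu+\psi(y_\nu-\tilde f_\nu).$$

For a vector $v$ on the grid and a compactly supported filter $h$, define

$$\hat v(j)=n^{-1}\sum_\nu v_\nu\mathrm e(-j\nu/n),\qquad \mathscr S_hv(x)=\sum_{j\in\mathbb Z}h(2|j|/n^r)\,\hat v(j)\,\mathrm e(jx).$$

Let $\mathscr S_h^\circ$ be the same sum with the multiples of $L$ omitted. These operators act on a function through its values on the grid.

Take $b=b_\lambda$ and $d=\alpha\min(b,\theta)$, where $\alpha,\theta\in[0,1]$, and set

$$\hat f_0=\mathscr S_by+\mathscr S_d^\circ(z-y). \tag{3.3}$$

The first term is Pinsker's estimator. The second adds part of the information that a linear estimator leaves unused.

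Since $f$ need not be periodic, we make a correction in the spirit of Eubank and Speckman (1990). Let $\mathscr V$ be the space of functions $\mathscr S_bf_1-f_1$, where $f_1$ is a polynomial of degree at most $m$. Let $\mathscr Iy$ be the piecewise Lagrange interpolant of degree $m-1$, using $m$ neighboring grid points on each grid interval. With $\operatorname{pr}$ denoting orthogonal projection in $L_2$, the estimator is

$$\hat f=\hat f_0+\operatorname{pr}_{\mathscr V}(\mathscr Iy-\hat f_0). \tag{3.4}$$

**PROPOSITION 1.** *Let $\kappa<\infty$. For the design (3.2) and the estimator (3.4),*

$$\sup_{W_2^m(P)\times\bar{\mathbb Q}_n}n^{1-r}E\|\hat f-f\|^2\le\big(\mathscr B^{1/2}+C_0|E_0\psi'-1|\big)^2+o(1), \tag{3.5}$$

*where*

$$\mathscr B=\lambda^2P+\int\operatorname{Var}_0\big((b-d)\xi+d\psi(\xi)\big)\,dx+\frac{\sigma^2}L\int b^2+4\kappa\|d\|_\infty^2\operatorname{Var}_0\psi .$$

*The constant $C_0$ depends only on $m,P,c$, and the term $o(1)$ is uniform in $Q_0$. For $d=0$, a single equidistant plan gives the bound $\lambda^2P+\sigma^2\int b^2+o(1)$, for any $\kappa\in[0,\infty]$.*

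**3.3.** The tuning of (3.4) can be chosen from the data.

**THEOREM 3.** *Let $\kappa<\infty$. There are designs with $K_n$ plans and estimators, depending only on $m,P,c$ and the sequences $\tau_n,K_n$, such that for every $Q_0$ satisfying our assumptions*

$$\sup_{W_2^m(P)\times\bar{\mathbb Q}_n}n^{1-r}E\|\hat f-f\|^2\to\Gamma(\kappa).$$

## 4. Refined bounds.

The following lower bounds cover arbitrary plans, including plans with different sets of design points, and arbitrary probabilities on them.

**PROPOSITION 2.** *Let $(s,t)$ be admissible.*

(a) *Let $\phi$ be continuously differentiable, with $|\phi|\le1$ and bounded derivative. For standard normal $Z$, put $a_1=E\phi'(Z)$ and $a_2=E\phi'(Z)^2$. Then $\liminf\Delta_n\ge\mathscr L(s,t;a_1,a_2)$.*

(b) $\liminf\bar\Delta_n\ge\mathscr L(s,t;1,1)$.

Let $\Gamma_*(\kappa)$ be the supremum of the bounds in (a).

Under (1.4), nature cannot use a sum of Gaussian disturbances without truncating it. It can use the sign of the sum, which retains the fraction $2/\pi$ of the useful power. This is the constant familiar from Gaussian rounding [Nesterov (1998)]. A suitable design allows nature no more.

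**THEOREM 4.** *For $0<\kappa<\infty$,*

$$\Gamma_*(\kappa)\le\liminf_n\Delta_n\le\limsup_n\Delta_n\le\Gamma(2\kappa/\pi).$$

*As $\kappa\to0$, both outer members equal*

$$\Delta(I^{-1})+\frac8\pi\,\frac{I-\sigma^{-2}}{I^2}\,\kappa+o(\kappa).$$

On the scale of the unnormalized risk, the first order price of a limited list is thus $(8/\pi)JI^{-2}\tau_n^2/K_n$. It depends on neither $m$ nor $P$.

## 5. Proofs.

### 5.1. *Analytic preliminaries.*

**LEMMA 2.** *There are functions $\psi\in C_c^\infty$ with $E_0\psi=E_0\xi\psi=0$ and $E_0\psi^2=1$ for which $\rho=E_0\psi'$ is arbitrarily close to $J^{1/2}$. All such functions satisfy $\rho^2\le J$.*

**PROOF.** Integration by parts gives $E_0\ell=0$, $E_0\xi\ell=1$ and $E_0\psi'=E_0\psi\ell$. Hence $\ell-\xi/\sigma^2$ is orthogonal to $1$ and $\xi$ and has squared norm $J$. Moreover $\rho=E_0\psi(\ell-\xi/\sigma^2)$. Now $C_c^\infty$ is dense in $L_2(Q_0)$, and a dense subspace intersects a closed subspace of finite codimension in a dense subset of the latter. $\square$

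By the Cauchy–Schwarz inequality,

$$|E_Qh-E_0h|\le H(Q,Q_0)\{(E_Qh^2)^{1/2}+(E_0h^2)^{1/2}\}.$$

For fixed $\psi\in C_c^\infty$, the expectations of $\xi^2,\xi\psi,\psi,\psi^2,\psi'$ under $Q_i$ therefore converge to those under $Q_0$, uniformly over $\bar{\mathbb Q}_n$ and $i$. Taking $h=\psi-E_0\psi$, we also find that $U_i=E_{Q_i}\psi-E_0\psi$ satisfies

$$|U_i|\le\{2(\operatorname{Var}_0\psi)^{1/2}+o(1)\}H(Q_i,Q_0). \tag{5.1}$$

The next lemma gives the two properties of the design that we need. The first spreads the power of any disturbance over the plans. The second prevents the disturbance from being aligned, on average, with the smoothing bias.

**LEMMA 3.** *Let $2N<n/p$, and let $\mathscr F$ be the set of $j$ with $|j|\le N$ and $L\nmid j$. For $U\in\mathbb R^n$ and the plans (3.2), put $\hat U_k(j)=n^{-1}\sum_iU_i\mathrm e(-jx_i^k)$. Then*

$$\frac1p\sum_k\sum_{j\in\mathscr F}|\hat U_k(j)|^2\le\frac{(1+p^{-1/2})^2}p\|U\|_n^2,\qquad \sum_{j\in\mathscr F}\Big|\frac1p\sum_k\hat U_k(j)\Big|^2\le\frac{\|U\|_n^2}{p^2}.$$

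**PROOF.** For $L\nmid j$, the function $\chi_j(a)=\mathrm e(-j\operatorname{ind}(a)/L)$ is a nonprincipal multiplicative character modulo $p$, except that its value at zero is $1$. Expand it as

$$\chi_j(a)=\sum_{h\in\mathbb Z_p}w_j(h)\mathrm e(-ha/p).$$

Then $w_j(0)=1/p$. Since Gauss sums have modulus $p^{1/2}$, we have $|w_j(h)|\le(1+p^{1/2})/p$ for all $h$. Writing $\hat U(j)=n^{-1}\sum U_i\mathrm e(-ji/n)$, we obtain

$$\hat U_k(j)=\sum_hw_j(h)\,\mathrm e(hk/p)\,\hat U(j+hn/p).$$

The frequencies $j+hn/p$, for $j\in\mathscr F$ and $h\in\mathbb Z_p$, are distinct modulo $n$. Parseval's identity on $\mathbb Z_p$ and then on $\mathbb Z_n$ gives the first inequality. Averaging over $k$ leaves only the term $h=0$, which gives the second. $\square$

### 5.2. *The lower bounds.*

**PROOF OF PROPOSITION 2.** By Fatou's lemma we may suppose that $s$ and $t$ have compact support in some interval $(0,X)$ and that the inequalities (2.1) are strict. The exception is $t\equiv0$; in that case set $u_i=0$ below. Fix a design, and list its plans as $x^1,\dots,x^K$ with $K=K_n$, repeating plans if necessary.

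*The error laws.* Take $\psi$ and $\rho$ from Lemma 2 and put $dQ^u=(1+u\psi)dQ_0$. For small $|u|$ this is a centered probability law with fourth moment less than $c$, and $H(Q^u,Q_0)\sim|u|/2$. The scores of the density $q(y-\mu)(1+u\psi(y-\mu))$ with respect to $\mu$ and $u$ are

$$\ell-\frac{u\psi'}{1+u\psi},\qquad \frac{\psi}{1+u\psi}.$$

Its information matrix is therefore

$$\mathscr J(u)=\begin{pmatrix}I&\rho\\ \rho&1\end{pmatrix}+O(|u|). \tag{5.2}$$

*The prior.* Let $N=2\lfloor Xn^r/2\rfloor$, and put $\varphi_{2l-1}=\sqrt2\cos2\pi lx$ and $\varphi_{2l}=\sqrt2\sin2\pi lx$. Let $S$ and $T$ be diagonal $N\times N$ matrices with entries

$$s_j=s(2l/n^r),\qquad t_j=t(2l/n^r),\qquad j\in\{2l-1,2l\}.$$

Let $\Phi_k$ be the $n\times N$ matrix with entries $n^{-1/2}\varphi_j(x_i^k)$. Whatever the plan,

$$(\Phi_k)_{i,2l-1}^2+(\Phi_k)_{i,2l}^2=2/n. \tag{5.3}$$

In case (a), let $R_k$ be the identity. In case (b), let $R_k$ be the projection onto the eigenspaces of $T^{1/2}\Phi_k'\Phi_kT^{1/2}$ with eigenvalues at most $N^{1/2}$. That matrix has trace $\operatorname{tr}T=O(N)$, so $R_k$ has corank $O(N^{1/2})$.

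Take independent standard normal vectors $\vartheta,\eta_1,\dots,\eta_K$ in $\mathbb R^N$, and define

$$f=n^{-1/2}\sum_js_j^{1/2}\vartheta_j\varphi_j,\qquad G=\sum_k\Phi_kT^{1/2}R_k\eta_k,\qquad u_i=\omega_n\phi(G_i/\omega_n).$$

Here $\omega_n^2=K\operatorname{tr}T/n$. In case (b) we use $\phi(x)=\tau_n^{-1/4}\tanh(\tau_n^{1/4}x)$. Let $Q_i=Q^{u_i}$, and note that

$$\omega_n^2/\tau_n^2\to\kappa^{-1}\int t<4 .$$

By (5.3), $\operatorname{Var}G_i\le\omega_n^2$, with equality in case (a). Hence $E\phi'(G_i/\omega_n)$ and $E\phi'(G_i/\omega_n)^2$ equal $a_1$ and $a_2$ in case (a). In case (b) they tend uniformly to $1$, and there we put $a_1=a_2=1$.

*Concentration on the parameter set.* A centered normal vector with covariance matrix $\Sigma$ has squared length at most

$$\operatorname{tr}\Sigma+2(x\operatorname{tr}\Sigma^2)^{1/2}+2x\|\Sigma\|$$

with probability at least $1-e^{-x}$ [Laurent and Massart (2000), Lemma 1]. We use this with $x=N^{1/4}$.

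For the coefficients of $D^mf$, the trace tends to $\int(\pi x)^{2m}s<P$ and the operator norm is $O(1/N)$. In case (a), restriction (1.4) holds surely for large $n$, because $|u_i|\le\omega_n$.

In case (b), we have $|u_i|=O(\tau_n^{3/4})$ and $|u_i|\le|G_i|$. The covariance matrix of $G$ has trace at most $n\omega_n^2\asymp KN$ and norm at most $KN^{1/2}$. Thus $\|G\|_n^2\le(1+o(1))\omega_n^2$ outside an event of probability $e^{-N^{1/4}}$, and then (1.7) holds.

In either case $(f,\Pi)$ belongs to the parameter set outside an event of probability $2e^{-N^{1/4}}$. When it does, $\|f\|^2\le P$, so we may project $\hat f$ onto that $L_2$ ball. The exceptional event then contributes $o(n^{-1})$ to the Bayes risk. It remains to bound the Bayes risk for each fixed plan $k$, uniformly in $k$ and in the design.

*The information inequality.* We use the van Trees inequality [Gill and Levit (1995)] in the following form. Let $\Lambda$ be the derivative of the joint log density of the data and $(\vartheta,\eta_1,\dots,\eta_K)$ in a fixed direction of the parameter space. Let $\zeta$ be a linear function of the parameters, with derivative $\dot\zeta$ in that direction. For a bounded estimator $\hat\zeta$, integration by parts gives $E(\hat\zeta-\zeta)\Lambda=\dot\zeta$. Hence

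$$E(\hat\zeta-\zeta)^2\ge2\dot\zeta-E\Lambda^2. \tag{5.4}$$

Let $A$ and $B$ be diagonal matrices with bounded entries $\alpha_j$ and $\beta_j$, constant on each pair $\{2l-1,2l\}$. Let $R$ be the orthogonal projection onto $\{v:R_kBv=Bv\}$. It has corank $O(N^{1/2})$.

For $v$ in its range, move $\vartheta$ in the direction $Av$ and $\eta_k$ in the direction $-Bv$. Then $E\Lambda^2=\mathscr Q(v)$, where

$$\mathscr Q(v)=|Av|^2+|Bv|^2+\sum_iE\,w_i'\mathscr J(u_i)w_i,$$

$$w_i'=\Big((\Phi_kS^{1/2}Av)_i,\ -\phi'(G_i/\omega_n)(\Phi_kT^{1/2}Bv)_i\Big).$$

These formulas define a nonnegative quadratic form on all of $\mathbb R^N$.

Apply (5.4) to $\zeta=s_j^{1/2}\vartheta_j$, with $v$ equal to the $j$th column of $R$, and sum over $j$. Since $\operatorname{tr}(R\mathscr QR)\le\operatorname{tr}\mathscr Q$, Bessel's inequality yields

$$nE\|\hat f-f\|^2\ge2\operatorname{tr}(S^{1/2}A)-\operatorname{tr}\mathscr Q-O(N^{1/2}).$$

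By (5.2) and (5.3), the right side equals

$$\sum_j\Big\{2s_j^{1/2}\alpha_j-(1+Is_j)\alpha_j^2+2\rho a_1(s_jt_j)^{1/2}\alpha_j\beta_j-(1+a_2t_j)\beta_j^2\Big\}+o(N).$$

The maximum of the $j$th term is

$$\frac{s_j}{1+s_j\{I-\rho^2a_1^2t_j/(1+a_2t_j)\}}.$$

It is attained at bounded $\alpha_j,\beta_j$ which are constant on pairs. Divide by $n^r$, pass to the integral, and let $\rho^2\to J$. $\square$

### 5.3. *The risk of the estimator.*

**PROOF OF PROPOSITION 1.** All bounds below are uniform in $f$, $\Pi$ and $Q_0$. The filters involve only frequencies $|j|\le N$, where now $N=O(n^r)$. By (3.1), $2N<n/p$ for large $n$.

*Removal of the boundary terms.* Write $f=f_0+f_1$, where $f_0$ is periodic with mean zero and $D^mf_0=D^mf-\int_0^1D^mf$. Then $\|D^mf_0\|^2\le P$, and $f_1$ is a polynomial of degree at most $m$.

The interpolant satisfies $\|\mathscr Iv\|\le C\|v\|_n$ and $\|\mathscr If-f\|=O(n^{-m})$. Since $\dim\mathscr V\le m+1$, it follows that $E\|\operatorname{pr}_{\mathscr V}(\mathscr Iy-f)\|^2=O(n^{-1})$. Moreover

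$$\hat f-f=(1-\operatorname{pr}_{\mathscr V})(\hat f_0-f)+\operatorname{pr}_{\mathscr V}(\mathscr Iy-f).$$

We may therefore bound $\hat f_0-f$ after dropping the term $\mathscr S_bf_1-f_1\in\mathscr V$.

Let $\varepsilon_\nu=f(\nu/n)-\tilde f_\nu$ and $\varrho_\nu=\psi(\xi_\nu+\varepsilon_\nu)-\psi(\xi_\nu)-\varepsilon_\nu$. Then $z-y=\psi(\xi)-\xi+\varrho$. Because $\mathscr S_d^\circ$ annihilates constants, what remains of $\hat f_0-f$ is

$$f_*+g_k+W+\mathscr S_d^\circ\varrho. \tag{5.5}$$

Here

$$f_*=\mathscr S_bf_0-f_0,\qquad g_k(x)=\sum_{L\nmid j}d(2|j|/n^r)\hat U_k(j)\mathrm e(jx),$$

$$W=\mathscr S_b\xi+W^\circ,\qquad W^\circ=\mathscr S_d^\circ\big(\psi(\xi)-E\psi(\xi)-\xi\big).$$

The function $f_*$ does not depend on $k$. Given $k$, the function $g_k$ is nonrandom and $W$ is centered.

*Bias and variance.* We have $1-b(2|j|/n^r)\le\lambda\delta_n(2\pi|j|)^m$. By Cauchy–Schwarz, the aliased Fourier coefficients of $f_0$ contribute $O(n^{-m})$ in norm. Hence

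$$\|f_*\|^2\le\delta_n^2(\lambda^2P+o(1)). \tag{5.6}$$

Summing the variances of the Fourier coefficients of $W$ gives

$$E\|W\|^2\le\delta_n^2\Big\{\int\operatorname{Var}_0\big((b-d)\xi+d\psi\big)\,dx+\frac{\sigma^2}L\int b^2+o(1)\Big\}. \tag{5.7}$$

The second term accounts for the frequencies divisible by $L$.

*The disturbance.* Lemma 3, (3.1) and (5.1) imply

$$\frac1p\sum_k\|g_k\|^2\le\delta_n^2\{4\kappa\|d\|_\infty^2\operatorname{Var}_0\psi+o(1)\},\qquad\Big\|\frac1p\sum_kg_k\Big\|=O(\tau_n/p)=o(\delta_n). \tag{5.8}$$

The second relation makes the cross term with $f_*$ negligible. Thus $E\|f_*+g_k+W\|^2\le\delta_n^2(\mathscr B+o(1))$.

*The remainder.* Condition on the plan. The weights defining $\tilde f_\nu$ are $O(n^{r-1})$, since the normalized Gram matrices of the polynomial fits converge to a positive definite matrix. Taylor's formula gives

$$(E\varepsilon_\nu)^2\le Cn^{-r(2m-1)}\int_{\text{block of }\nu}(D^mf)^2.$$

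The centered part of $\varepsilon_\nu$ has second moment $O(\delta_n^2)$ and fourth moment $O(\delta_n^4)$. Consequently

$$\max_\nu E\varepsilon_\nu^2=o(1),\qquad E\|\varepsilon\|_n^2\le C_0^2\delta_n^2,\qquad E\|\varepsilon^2\|_n^2=o(\delta_n^2).$$

Given the errors of the opposite parity, $\varrho_\nu$ has mean

$$(E_0\psi'-1+o(1))\varepsilon_\nu+O(\varepsilon_\nu^2).$$

Within each parity class, the deviations from these conditional means are uncorrelated. Their variances are $O(E\varepsilon_\nu^2)=o(1)$, so their image under $\mathscr S_d^\circ$ has mean squared norm $o(N/n)$. As $\|\mathscr S_d^\circ v\|\le\|v\|_n$, we conclude that

$$(E\|\mathscr S_d^\circ\varrho\|^2)^{1/2}\le\delta_n\{C_0|E_0\psi'-1|+o(1)\}. \tag{5.9}$$

Minkowski's inequality now gives (3.5). If $d=0$, only $f_*$ and $\mathscr S_b\xi$ occur in (5.5), which proves the last assertion. $\square$

### 5.4. *Main argument.*

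**PROOF OF THEOREMS 1 AND 2.** Note that $\Delta_n\le\bar\Delta_n$.

For the upper bound with $\kappa<\infty$, take the function of Lemma 2 divided by $\rho$ as $\psi$. Then $E_0\psi'=1$, $E_0\xi\psi=0$ and $\operatorname{Var}_0\psi=\rho^{-2}$. Take $d=(J/I)\min(b,\theta)$. Completing the square gives

$$\sigma^2(b-d)^2+d^2/J=b^2/I+\Omega(b-\theta)_+^2.$$

Hence $\mathscr B\to F(\lambda,\theta)$ as $\rho^2\to J$ and $L\to\infty$, and so $\limsup\bar\Delta_n\le\Gamma(\kappa)$. For $\kappa=\infty$, use $d=0$ and (2.3).

For the lower bounds we distinguish three cases.

If $\kappa=0$, apply Proposition 2(a) with $s=s_{1/I}$ and $t=0$. This gives $\liminf\Delta_n\ge\Delta(I^{-1})$.

If $\kappa=\infty$, take $s=s_{\sigma^2}$, a constant $t$, and $\phi(x)=\sin\epsilon x$. Let first $t\to\infty$ and then $\epsilon\to0$, so that $a_1^2/a_2\to1$. Fatou's lemma gives $\liminf\Delta_n\ge\Delta(\sigma^2)$.

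If $0<\kappa<\infty$, Proposition 2(b) and Lemma 1 give $\liminf\bar\Delta_n\ge\Gamma(\kappa)$, which completes Theorem 2. In Proposition 2(a), take $s=s_{1/I}$, a nonzero admissible $t$ supported where $s>0$, and any $\phi$ with $a_1\ne0$. This gives $\liminf\Delta_n>\Delta(I^{-1})$. Together with $\Gamma(\kappa)<\Delta(\sigma^2)$, it completes Theorem 1. $\square$

Under complete randomization, $E|\hat U_k(j)|^2\le\|U\|_n^2/(n-1)$ for $0<|j|<n$. Hence $E\|g_k\|^2=O(\delta_n^2\tau_n^2)$, and the same argument proves the claim in Remark 2.

**PROOF OF THEOREM 3.** Enumerate the tunings $(\psi,\lambda,\alpha,\theta)$ in which $\lambda,\alpha,\theta$ are rational and $\psi$ belongs to a countable subset of $C_c^\infty$ that is dense in the $C^1$ norm.

Run the first $\lfloor n^{1/2}\rfloor$ units at $x=0$ and subtract their sample mean. For each fixed $\psi$, the residuals give estimates of the $Q_0$-expectations of $\xi^2,\xi\psi,\psi,\psi^2,\psi'$. These estimates are consistent uniformly in $Q_0$ and $\Pi$, by Section 5.1 and the fourth moment bound. The main term in (3.5) is a continuous function of these five bounded quantities.

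For fixed $L$, apply the design (3.2) to the other units. Among the first $L$ tunings, select the one with the smallest estimated bound. The selection is independent of the plan and of the remaining errors. By Proposition 1, the normalized risk is at most the least of the $L$ true bounds plus $o(1)$, uniformly in $Q_0$.

We may therefore let $L=L_n\to\infty$ slowly, at a rate not depending on $Q_0$, and retain this conclusion. By density and the preceding proof, the least bound has upper limit at most $\Gamma(\kappa)$ for each $Q_0$. Theorem 2 supplies the reverse inequality. $\square$

### 5.5. *The refined upper bound.*

**PROOF OF THEOREM 4.** Choose $\psi$ and $d$ as in the proof of Theorem 2, and fix $L\ge2$. Let $K=L\lfloor K_n/L\rfloor$, and assume that $L$ divides $n$. Here $K\to\infty$ and $KN/n=O(\tau_n^2)\to0$. Constants $C$ may depend on the tuning, on $\kappa$ and on $L$, but not on the clipping level $M$ introduced below.

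*The design.* Index the plans by $k=(a,l)$, where $a\le K/L$ and $l\le L$. Take uniformly random permutations $\varsigma_{ia}$ of $\{1,\dots,L\}$, independent for $i\le n/L$ and all $a$. Extend them periodically in $i$ with period $n/L$, and put

$$x_i^k=i/n+\varsigma_{ia}(l)/L\pmod1.$$

Every plan is a permutation of the grid. We shall fix one realization of this list and draw $k$ uniformly from it. Expectation over the list is denoted by $\mathsf E$.

Let $\mathscr T$ be the space of real trigonometric polynomials with frequencies $|j|\le N$, $L\nmid j$. For $\mathbf h=(h_k)\in\mathscr T^K$, put

$$|\mathbf h|^2=\sum_k\|h_k\|^2,\qquad Y_i(\mathbf h)=\sum_kh_k(x_i^k).$$

Every $h\in\mathscr T$ satisfies $\sum_lh(x+l/L)=0$. Thus $Y_i(\mathbf h)$ is a sum over $a$ of independent centered terms, each bounded by $L\max_k\|h_k\|_\infty$. The variance formula for permutation sums [Hoeffding (1951)] gives

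$$\mathsf EY_i(\mathbf h)^2\le\frac1{L-1}\sum_k\sum_lh_k(i/n+l/L)^2. \tag{5.10}$$

For independent centered $X_a$ with total variance $v$, the Wasserstein distance from their sum to $N(0,v)$ is at most $v^{-1}\sum E|X_a|^3$ [Goldstein (2010)]. Together with (5.10) and Jensen's inequality, this shows that

$$\frac1n\sum_i\mathsf E|Y_i(\mathbf h)|\le c_L|\mathbf h|+C\max_k\|h_k\|_\infty,\qquad c_L^2=\frac{2L}{\pi(L-1)}. \tag{5.11}$$

Each $Y_i$ is a linear functional on $\mathscr T^K$ of squared norm at most $2KN$. The $Y_i$ are independent within each of $L$ consecutive groups of $n/L$ indices. Symmetrization and the contraction principle [Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12], applied to each group, give

$$\mathsf E\sup_{|\mathbf h|\le1}\frac1n\sum_i\big(|Y_i(\mathbf h)|-\mathsf E|Y_i(\mathbf h)|\big)\le C(KN/n)^{1/2}=:\epsilon_n\to0 .$$

Fix a list for which this supremum is at most $\epsilon_n$.

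*A bound for the disturbances.* Let $\Psi(x)=\sum_{L\nmid j}d(2|j|/n^r)\mathrm e(jx)$. Then

$$g_k(x)=n^{-1}\sum_iU_i\Psi(x-x_i^k),\qquad \sum_kg_k=0 .$$

The even extension of $d$ is Lipschitz with compact support, so its Fourier transform is integrable. Omitting the multiples of $L$ subtracts an average of translates of the kernel. Poisson summation therefore gives $\|\Psi\|_1\le C$. By Bernstein's inequality we also have $\sup_xn^{-1}\sum_i|\Psi(i/n-x)|\le C$.

By (1.4) and (5.1), $|U_i|\le U^*=(2/\rho+o(1))\tau_n$, and $U^*K^{-1/2}=O(\delta_n)$. For any $h_1,\dots,h_K\in L_2$, we have $\sum_k(h_k,g_k)=n^{-1}\sum_iU_iY_i(\Psi*\mathbf h)$. Hence

$$\frac1K\sum_k(h_k,g_k)\le\frac{U^*}K\Big\{\frac1n\sum_i\mathsf E|Y_i(\Psi*\mathbf h)|+\epsilon_n|\mathbf h|\Big\}. \tag{5.12}$$

Fix $M\ge1$, and let $[\,\cdot\,]$ denote clipping to the interval $[-M\delta_n,M\delta_n]$. Put $\bar g^2=K^{-1}\sum\|[g_k]\|^2$. Take $h_k=[g_k]$ in (5.12) and use (5.11). This gives

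$$\bar g^2\le\frac1K\sum_k([g_k],g_k)\le c_L\|d\|_\infty U^*K^{-1/2}\,\bar g+o(\delta_n^2).$$

Consequently, for large $n$,

$$\bar g^2\le\delta_n^2\{4c_L^2\kappa\|d\|_\infty^2\rho^{-2}+o(1)\},\qquad \frac1K\sum_k([g_k],g_k)\le C\delta_n^2. \tag{5.13}$$

We next check that clipping nearly preserves the relation $\sum g_k=0$. Let $w=|K^{-1}\sum_k[g_k]|$. Pointwise,

$$w\le\frac1K\sum_k\big|g_k-[g_k]\big|\le\frac1{KM\delta_n}\sum_k[g_k]g_k,$$

so that $\|w\|_1\le C\delta_n/M$. We also have $w\le K^{-1}\sum|g_k|$ and $w\le M\delta_n$.

Take $h_k=w\operatorname{sign}g_k$ in (5.12). Since $|\Psi*h_k|\le|\Psi|*w$, relation (5.10) gives

$$n^{-1}\sum_i\mathsf E|Y_i(\Psi*\mathbf h)|\le CK^{1/2}\|w\|_1 .$$

Therefore

$$\|w\|^2\le\frac1K\sum_k(h_k,g_k)\le C\delta_n\|w\|_1+o(\delta_n^2)\le\delta_n^2\{C/M+o(1)\}. \tag{5.14}$$

*The estimator.* Replace (3.3) by

$$\hat f_0=\mathscr S_by+[\mathscr S_d^\circ(z-y)],$$

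and retain (3.4). Clipping is a contraction and $E_0\psi'=1$, so by (5.9) the remainder $\varrho$ is again negligible.

The difference $[g_k+W^\circ]-[g_k]-W^\circ$ is bounded in modulus by $|W^\circ|$. It vanishes unless $|g_k|$ or $|W^\circ|$ exceeds $M\delta_n/2$. Uniformly in $x$ and $k$, we have $EW^\circ(x)^4\le C\delta_n^4$. By (5.13), the measure of the set $\{|g_k|>M\delta_n/2\}$, averaged over $k$, is at most $C/M^2$. The difference thus has mean squared norm at most $C\delta_n^2/M^2$.

Up to these errors, (5.5) becomes $f_*+[g_k]+W$. Apply (5.6), (5.7) and (5.13), and bound the cross term with $f_*$ by (5.14). Let $n\to\infty$, then $M\to\infty$, then $L\to\infty$ and $\rho^2\to J$. The resulting bound is (2.4) with $2\kappa/\pi$ in place of $\kappa$. Hence $\limsup\Delta_n\le\Gamma(2\kappa/\pi)$. The lower bound $\Gamma_*(\kappa)$ is Proposition 2(a).

*The expansion at zero.* Setting $\theta=1$ in (1.8) gives

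$$\Gamma(2\kappa/\pi)\le\Delta(I^{-1})+(8/\pi)JI^{-2}\kappa .$$

For the converse, use $s=s_{1/I}$ and $t=\kappa t_0$, where $t_0\ge0$ is continuous with compact support and $\int t_0=4$. Since $s/(1+Is)=b/I$, as $\kappa\to0$ we have

$$\mathscr L(s,t;a_1,a_2)=\Delta(I^{-1})+\kappa Ja_1^2I^{-2}\int t_0b^2+o(\kappa).$$

Concentrate $t_0$ near zero, where $b\to1$. Let $\phi$ approach the sign function, so that $a_1=EZ\phi(Z)\to(2/\pi)^{1/2}$. Then

$$\liminf_{\kappa\to0}\frac{\Gamma_*(\kappa)-\Delta(I^{-1})}{\kappa}\ge\frac8\pi JI^{-2},$$

which completes the proof. $\square$
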